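# The Size of the Backbone for Well-Conditioned Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many features must be kept when a $k$-sparse least squares problem is reduced to a backbone. A set of features is an $\varepsilon$-backbone if every model with at most $k$ features can be restricted to that set, and refitted, at the cost of a factor $1+\varepsilon$ in the objective. For every response, and every design with condition number at most $\kappa$ on all sets of $C\kappa^6k^2/\varepsilon$ features, we compute in polynomial time an $\varepsilon$-backbone of size $(\kappa k/\varepsilon)^{O(\sqrt\kappa\log(1/\varepsilon))}$. This size depends on neither the number of features nor the number of samples. For large $\kappa$, small $\varepsilon$ and $k\ge(4\kappa/\varepsilon)^2$, the exponent is optimal up to a constant factor. For fixed large $\kappa$ and small $\varepsilon$, unless $\mathrm P=\mathrm{NP}$, it is optimal up to a factor $O(\log\kappa)$ even among polynomial-time methods that keep only one near-optimal model. Finally, for such fixed $\kappa$ and $\varepsilon$, if conditioning is assumed only on sets of $s$ features, with $k\ll s\le k^2$, the logarithm of the worst-case backbone size is $k^2/s$ up to a factor $O(\log k)$.

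## 1 Introduction

Modern datasets often carry far more features than exact optimization methods can handle, even though the models sought are small. The basic example is *sparse regression*. Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and a ridge weight $\mu\ge0$, it asks for

$$\mathrm{OPT}=\min_{\|w\|_0\le k}F(w),\qquad F(w)=\|y-Xw\|^2+\mu\|w\|^2.\tag{1}$$

The *backbone method* of Bertsimas and Digalakis (2022) first selects a small set of features and then solves Problem (1) on that set. It presupposes that a small set can stand in for all $p$ features. Their analysis supports this for a planted model with independent Gaussian features, where marginal screening already succeeds. It leaves open what happens for correlated features, or for a response that follows no sparse model.

In this paper, we ask *how large the backbone has to be* when nothing is assumed about the response. Under a bound $\kappa$ on the condition number of small sets of features, the answer is a polynomial in $k$. Its degree has the order of $\sqrt\kappa\log(1/\varepsilon)$, the number of conjugate gradient iterations needed for accuracy $\varepsilon$.

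### 1.1 Advances in Sparse Regression

**Exact and approximate solution methods.** Cutting planes solve Problem (1) for about $10^5$ features (Bertsimas and Van Parys, 2020). Forward selection explains a fraction of the optimal variance that depends on the sparse eigenvalues (Das and Kempe, 2011). Approximation schemes are known for banded Gram matrices (Das and Kempe, 2008; Gómez et al., 2024).

If the sparsity constraint is relaxed, $O(\kappa^2k)$ and even $O(\kappa k)$ features suffice to approach OPT (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2021). Lin et al. (2026) give a conditional lower bound for this trade-off. Such a set of features need not contain a near-optimal model of size $k$, which is what the reduced problem requires.

**Screening.** Sure independence screening (Fan and Lv, 2008) and forward regression (Wang, 2009) retain the support of a planted model. Graphlet screening (Jin et al., 2014) searches the thresholded Gram matrix, as we do, and Sanyal and Prempeh (2026) also use correlations between features. These guarantees assume a model for the response. Safe screening (Atamtürk and Gómez, 2020) needs no model, but comes with no a priori bound on the number of surviving features.

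### 1.2 Backbones and Kernels in Optimization

Our upper bound is a polynomial-size approximate kernelization scheme in the spirit of Lokshtanov et al. (2017). Its proof uses polynomial approximation of a matrix inverse, following Demko et al. (1984).

Our hardness proof packs many instances of an NP-hard problem into one, as is standard for kernel lower bounds (Fortnow and Santhanam, 2011; Dell and van Melkebeek, 2014). The difficulty here is to do so with a bounded condition number, a constant relative error and a single cardinality constraint.

### 1.3 Outline & Contributions

Our contributions are as follows.

- Under a sparse condition number bound at order $C\kappa^6k^2/\varepsilon$, we construct a backbone of size $(\kappa k/\varepsilon)^{O(\sqrt\kappa\log(1/\varepsilon))}$ that preserves all $k$-sparse models up to a factor $1+\varepsilon$ (Theorem 1).
- For large $\kappa$, small $\varepsilon$ and $k\ge(4\kappa/\varepsilon)^2$, we prove an unconditional lower bound whose exponent has the same order (Theorem 2).
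- For fixed large $\kappa$ and small $\varepsilon$, we show that keeping only one near-optimal model saves at most a factor $O(\log\kappa)$ in the exponent, for any polynomial-time method, unless $\mathrm P=\mathrm{NP}$ (Theorem 3).
- We show that the order $k^2$ in the assumption is necessary up to a factor $\log k$, and we determine the backbone size below that order, up to a factor $\log k$ in its logarithm (Theorem 4).

Section 2 presents the algorithm, Section 3 its guarantee and Section 4 the limits. Section 5 concludes, and the appendices contain the proofs. Throughout, $c$ and $C$ denote positive absolute constants that may change between uses.

## 2 A Backbone Algorithm

### 2.1 Backbones

For $S\subseteq[p]$, let $F(S)$ be the minimum of $F$ over vectors supported on $S$, and let $w^S$ be a minimizer. Bertsimas and Digalakis describe the backbone as the union of all near-optimal solutions. Taken literally, this union can be all of $[p]$, since a model with a spare slot can fill it with any feature. We therefore require only the part of each model that matters.

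**Definition 1.** A set $\mathcal B\subseteq[p]$ is an *$\varepsilon$-backbone* if

$$F(S\cap\mathcal B)\le(1+\varepsilon)F(S)\qquad\text{for all } |S|\le k.$$

It is a *weak $\varepsilon$-backbone* if it contains some $S$ with $|S|\le k$ and $F(S)\le(1+\varepsilon)\mathrm{OPT}$.

Every $\varepsilon$-backbone is a weak one. It also preserves, up to $1+\varepsilon$, the optimum of every subproblem on a subset of the features. The same holds under any side constraints on the support that remain valid when features are removed.

### 2.2 Model and Assumptions

Let $H=X^\top X+\mu I$. We make one assumption, with parameters $(\kappa,s)$.

**Assumption 1.** For a known $\alpha>0$, every $v$ with $\|v\|_0\le s$ satisfies $\alpha\|v\|^2\le v^\top Hv\le\kappa\alpha\|v\|^2$.

For the upper bounds, we append $\sqrt\mu I$ to $X$ and zeros to $y$, and rescale, so that $\mu=0$ and $\alpha=1$. The algorithm needs only $H$, $X^\top y$ and $\|y\|^2$.

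### 2.3 The Algorithm

Set

$$k_0=k+\lceil16\kappa^2k\rceil,\quad k_1=k_0+k,\quad \eta=\frac{\sqrt\varepsilon}{26},\quad t=\lceil2\sqrt\kappa\rceil\,\lceil\log_2(1/\eta)\rceil .$$

**Algorithm 1.**

1. `pilot`: Start from $T=\emptyset$ and repeat the following while $F(T)>0$. Add the feature maximizing $|X_j^\top(y-Xw^T)|$ and refit. If there are now $k_0+1$ features, drop the one whose coefficient is smallest in magnitude. Accept the new set if its value is at most $(1-\frac1{4\kappa k})F(T)$. Otherwise keep $T$ and stop.
2. `screen`: Let $b=X^\top(y-Xw^T)$ and $\mathcal B_0=T\cup\{j:b_j^2>\eta^2F(T)/k\}$.
3. `expand`: Call distinct features $i,j$ neighbors if $|H_{ij}|>\eta/k_1$. Return the set $\mathcal B$ of features within graph distance $t$ of $\mathcal B_0$.

### 2.4 Discussion: Termination, Complexity, and Parallel Implementation

For rational input, a positive value of $F(T)$ is a ratio of determinants of polynomial bit length. Each accepted step reduces $F(T)$ by the factor $1-\frac1{4\kappa k}$, so `pilot` stops in polynomial time.

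The function `expand` computes at most one column of $H$ per backbone feature, at total cost $O(np|\mathcal B|)$. When features are partitioned among machines, it takes $t$ rounds of broadcasting the newly found columns.

## 3 The Backbone of Sparse Regression

**Main Result.**

**Theorem 1.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/2$, and let Assumption 1 hold with $s\ge C\kappa^6k^2/\varepsilon$. Then, for every $y$, Algorithm 1 returns an $\varepsilon$-backbone with*

$$|\mathcal B|\le\left(C\kappa^6k^2/\varepsilon\right)^{t+1}=(\kappa k/\varepsilon)^{O(\sqrt\kappa\log(1/\varepsilon))}.$$

The proof is in Appendix A.

The assumption allows $p$ to be exponential in a power of $n$. Suppose the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has condition number at most $\kappa/2$. Then Assumption 1 holds with probability at least $1-2e^{-cn}$ once $n\ge Cs\log p$, by Vershynin (2018, Theorem 4.6.1) and a union bound over supports. On that event, Theorem 1 applies to every response. This covers the matrices $\Sigma_{ij}=\rho^{|i-j|}$ used in the experiments of Bertsimas and Digalakis.

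The theorem also gives sure screening. If $|S|\le k$ and $j\in S\setminus\mathcal B$, then $F(S\cap\mathcal B)\ge F(S)+\alpha(w_j^S)^2$. Hence $\mathcal B$ contains every feature $j$ that satisfies $\alpha(w_j^S)^2>\varepsilon F(S)$ in some model $S$.

## 4 The Limits of Backbone Construction

In this section, $\kappa_0$ is a sufficiently large absolute constant and $\varepsilon_0$ a sufficiently small one.

### 4.1 Preserving All Models

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$ and $k\ge(4\kappa/\varepsilon)^2$. There is an instance of Problem (1) in which the whole matrix $H$ has condition number at most $\kappa$ and every $\varepsilon$-backbone has at least $k^{c\sqrt\kappa\log(1/\varepsilon)}$ features.*

In this range, and under the assumption of Theorem 1, the worst-case backbone size is therefore

$$k^{\Theta(\sqrt\kappa\log(1/\varepsilon))}.$$

The proof, in Appendix B, arranges blocks of features in a tree. The choice of features within a block steers the signal to one of at least $\sqrt k$ children, and each level loses only an $O(1/\sqrt\kappa)$ fraction of the signal's energy.

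### 4.2 Preserving One Near-Optimal Model

A weak backbone of size $k$ always exists, so the question here is computational.

**Theorem 3.** *Fix $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, and let $\nu=c\sqrt\kappa\log(1/\varepsilon)/\log\kappa$. Consider rational instances in which $H$ has condition number at most $\kappa$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always returns a weak $\varepsilon$-backbone of size $O(k^\nu)$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time algorithm always returns $O(k^\nu)$ bits that determine a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$.*

The proof is in Appendix C. Part (a) excludes any size bound of the form $f(\kappa,\varepsilon)k^{O(1)}$, whatever polynomial-time screening rule or subproblem solver is used. Part (b) extends the limit to feature extraction.

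### 4.3 The Order of the Conditioning Assumption

Sparse recovery usually needs conditioning only at order $O(k)$. Polynomial-size backbones need more.

**Theorem 4.**

*(a) Let $\kappa\ge1$ and $0<\varepsilon\le1/2$. If Assumption 1 holds with $s\ge C\kappa^5k/\varepsilon$, there is an $\varepsilon$-backbone of size at most $(2k)^{C_{\kappa,\varepsilon}(1+k^2/s)}$, where $C_{\kappa,\varepsilon}$ depends only on $\kappa$ and $\varepsilon$.*

*(b) For all $s\ge k\ge2$, some instance satisfies Assumption 1 with parameters $(33,s)$ and has no $\varepsilon$-backbone of size less than $\lfloor\exp(ck^2/s)\rfloor$, for any $\varepsilon<1/15$.*

The proof is in Appendix D. For fixed $\kappa\ge33$ and $\varepsilon<1/15$, the worst-case size is thus polynomial in $k$ when $s=\Omega(k^2)$, and superpolynomial when $s=o(k^2/\log k)$.

## 5 Concluding Remarks

For least squares with a design that is well conditioned at order about $k^2$, a backbone of size polynomial in $k$ exists for every response and can be found efficiently. The order of the exponent is intrinsic to the problem.

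The bounds are worst-case, and they are too large to guide the choice of backbone size in practice. For weak backbones, a factor $\log\kappa$ remains between the exponents in Theorems 1 and 3. The logistic loss and decision trees are not covered.

## Appendix A: Proof of Theorem 1

We first show that the pilot is competitive. We then bound the size of $\mathcal B$, and finally approximate an arbitrary model inside $\mathcal B$. Recall that $\mu=0$ and $\alpha=1$.

**Analysis of `pilot`.** The following exchange argument is in the style of Shalev-Shwartz et al. (2010).

**Lemma 1.** *If $s\ge k_1+1$, the pilot returns a set $T$ with $F(T)\le2\,\mathrm{OPT}$.*

*Proof.* We show that a step is accepted whenever $F(T)>2\,\mathrm{OPT}$. Let $w^*$ be optimal, with support $S^*$, and let $b=X^\top(y-Xw^T)$. Since $b$ vanishes on $T$,

$$F(T)-\mathrm{OPT}=2b^\top(w^*-w^T)-\|X(w^*-w^T)\|^2\le\sum_{j\in S^*\setminus T}\left(2b_jw_j^*-w_j^{*2}\right)\le k\|b\|_\infty^2 .$$

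Adding the selected feature therefore gains at least $\|b\|_\infty^2/\kappa\ge F(T)/(2\kappa k)$.

The refitted vector $w^+$ satisfies $\|w^+-w^*\|^2\le\|X(w^+-w^*)\|^2\le4F(T)$. If a feature must be dropped, at least $16\kappa^2k$ of the current features lie outside $S^*$. The smallest squared coefficient is then at most $F(T)/(4\kappa^2k)$. The gradient vanishes on the current features, so dropping that one loses at most $F(T)/(4\kappa k)$. ∎

**Size of the Backbone.** For $|U|\le s$ we have $\|b_U\|^2\le\kappa F(T)$. Hence `screen` adds fewer than $\kappa k/\eta^2$ features.

Let $\Delta=\kappa^2k_1^2/\eta^2\le C\kappa^6k^2/\varepsilon$, so that $s\ge\Delta+2$. For $|U|\le s$, each column of $H_{UU}$ has norm at most $\kappa$. Thus no feature has $\lceil\Delta\rceil$ neighbors, and $|\mathcal B|\le|\mathcal B_0|(1+\Delta)^t$. This is the stated bound.

**The Part of a Model Outside $\mathcal B_0$.** Fix $|S|\le k$ and write

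$$w=w^S,\quad \rho=\sqrt{F(S)},\quad v=w-w^T,\quad U=S\cup T,\quad O=S\setminus\mathcal B_0 .$$

Then $|U|\le k_1$, $U\setminus O\subseteq\mathcal B_0$ and $v_O=w_O$. Lemma 1, the normal equations on $S$ and the screening rule give

$$\|v\|\le\|Xv\|\le3\rho,\qquad (Hv)_O=b_O,\qquad\|b_O\|\le2\eta\rho.\tag{2}$$

Write $H_{UU}=A+E$, where $E$ holds the off-diagonal entries between non-neighbors. Then $\|E\|\le\eta$. So $M=A_{OO}$ has spectrum in $[1/2,2\kappa]$, and $H_{OO}\preceq2M$. By (2),

$$Mw_O=a+\xi,\qquad a=-A_{O,U\setminus O}\,v_{U\setminus O},\qquad\xi=b_O-(Ev)_O .$$

The vector $a$ is supported on neighbors of $\mathcal B_0$, and $\|\xi\|\le5\eta\rho$.

**Polynomial Approximation.** Let $m=\lceil2\sqrt\kappa\rceil$ and define

$$q_1(2\kappa\sin^2\theta)=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}.$$

This is a polynomial of degree $m$ with $q_1(0)=1$. On $[1/2,2\kappa]$ it satisfies $|q_1(x)|\le(8x)^{-1/2}\le1/2$. Hence $q=q_1^{\lceil\log_2(1/\eta)\rceil}$ has degree $t$, with $|q(x)|\le1$ and $\sqrt x\,|q(x)|\le\eta$ on that interval.

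Let $\tilde q(x)=(1-q(x))/x$ and $u=\tilde q(M)a$. Since $\tilde q$ has degree $t-1$, the vector $u$ is supported on $O\cap\mathcal B$. Moreover, $w_O-u=q(M)w_O+\tilde q(M)\xi$, so

$$\|M^{1/2}(w_O-u)\|\le3\eta\rho+2\sqrt2\cdot5\eta\rho\le18\eta\rho .$$

**Final Result.** Replace $w_O$ by $u$ in $w$. The result is supported on $S\cap\mathcal B$. Since $w$ is optimal on $S$,

$$F(S\cap\mathcal B)\le F(S)+(w_O-u)^\top H_{OO}(w_O-u)\le(1+648\eta^2)F(S)\le(1+\varepsilon)F(S).\qquad∎$$

## Appendix B: Proof of Theorem 2

One construction serves Theorems 2 and 3.

### B.1 Model & Assumptions

**Triple systems.** A *triple system of order $g$* is a family of 3-element subsets of a $3g$-element set, in which each element lies in at most $D$ triples. Here $D$ is an absolute constant, fixed in Appendix C. The system is *solvable* if $g$ of its triples partition the set.

**Parameters.** Let $\varepsilon<2^{-10}$. Let $m,d$ be positive integers with $\delta:=16(d+1)/m\le1/2$, so that $m\ge64$. Put

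$$\mu=m^{-2},\qquad Q=2^d,\qquad t=\left\lfloor\frac{\ln(1/\varepsilon)}{4\delta}\right\rfloor\ge\frac{\ln(1/\varepsilon)}{8\delta}.$$

Let $G\ge Q$ be a power of $Q$, and let $J=G/Q$. Define multiples of $G$ by

$$g_{t-1}=mG,\qquad g_t=\lfloor m/16\rfloor g_{t-1},\qquad g_\ell=G\lceil(1+\delta)g_{\ell+1}/G\rceil\quad(0\le\ell<t-1).$$

For $\ell<t-1$ we have $1+\delta\le g_\ell/g_{\ell+1}\le1+2\delta\le2$. Hence $g_0\le\varepsilon^{-1/2}g_{t-1}$.

With $h(r)=\mu+r+r^2$, define backwards from $r_t=\mu$:

$$r_{\ell,d}=\frac{g_{\ell+1}}{g_\ell}r_{\ell+1},\qquad r_{\ell,e-1}=h(r_{\ell,e})\quad(1\le e\le d),\qquad r_\ell=h(r_{\ell,0}).$$

Starting from a value at most $1/(8m)$, the $d+1$ applications of $h$ add at most $2\mu(d+1)=\delta/(8m)$. Since $r_{t-1,d}\le1/(16m)$, induction gives

$$\mu/2\le r_{\ell,d}\le1/(8m),\qquad r_{\ell,e},\,r_\ell\le1/(4m).\tag{3}$$

For each $\ell<t$, choose maps $a_1,\dots,a_J:[g_\ell]\to[Q]$ such that any two agree on exactly a $1/Q$ fraction of $[g_\ell]$. To obtain them, let the index run equally often over the $G$ points of a vector space over $\mathbb F_Q$, and take the $J$ linear forms whose first coefficient is 1.

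**Features.** The *blocks* are the nodes of a complete $J$-ary tree with levels $0,\dots,t$.

- A block at level $\ell<t$ consists of $g_\ell$ *splitters*. A splitter is a complete binary tree of depth $d$ with one feature per node. The roots of the splitters are the block's *entry features*.
- A block at level $t$ is *terminal*. It carries a triple system of order $g_t$ and has one entry feature per triple.

For a block $u$ at level $\ell$, let $z_u$ be the sum of the coefficients of its entry features, divided by $g_\ell$.

**Objective.** For $v\in\mathbb R^Q$ with mean $\bar v$, let $\mathcal E(v)=\frac Q{Q-1}\|v-\bar v\mathbf 1\|^2$. The objective $F(w)$ is $\mu\|w\|^2$ plus the following terms.

1. *Source:* $g_0(1+r_0-z_{\rm root})^2$.
2. *Agreement:* $(w_f-z_u)^2$, for each entry feature $f$ of a nonterminal block $u$.
3. *Splitting:* $((1+r_{\ell,e})w_f-w_{f'}-w_{f''})^2$, for each splitter node $f$ at level $\ell$ and depth $e<d$, with children $f',f''$.
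4. *Routing:* $\mathcal E((1+r_{\ell,d})x_i-\zeta_i)$, for splitter $i$ of a level-$\ell$ block with children $u_1,\dots,u_J$. Here $x_i\in\mathbb R^Q$ holds the splitter's leaf coefficients, and $\zeta_i=\sum_jz_{u_j}\mathbf e_{a_j(i)}$.
5. *Covering:* $(\sum_{f\ni o}w_f-z_u)^2$, for each element $o$ of the triple system of a terminal block $u$.

Each term is a sum of squares of rational affine forms, with repetitions. So this is a rational instance of Problem (1), and $y$ is nonzero only on the $g_0$ source rows.

**Routes.** Take the path of blocks from the root to a solvable terminal block. In each nonterminal block on the path, if the path continues to child $j$, select in every splitter $i$ the $d+1$ features leading to leaf $a_j(i)$. In the terminal block, select a partition into triples. The selected features form a *route*. Every route has size

$$k'=(d+1)\sum_{\ell<t}g_\ell+g_t .$$

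### B.2 Proof

**Lemma 2.** *The spectrum of $H$ lies in $[\mu,C_1]$, for an absolute constant $C_1\ge2$. For every route $S$, the minimizer $w^S$ is the indicator of $S$, and $F(S)=F_0:=g_0r_0(1+r_0)$. Moreover,*

$$\mu g_t\ge\sqrt\varepsilon\,F_0/32.\tag{4}$$

*Proof.* The ridge term gives the lower bound on the spectrum. The quadratic parts of the source, agreement and splitting terms are at most $1$, $1$ and $12$ times $\|w\|^2$. In a terminal block, $z_u$ is the mean of the sums $\sum_{f\ni o}w_f$, so the covering terms total at most $3D\|w\|^2$.

For the routing terms, note that $\mathcal E(v)\le2\|v\|^2$ and $\mathcal E(\mathbf e_a)=1$. The agreement property of the maps $a_j$ cancels all cross terms, so

$$\sum_i\mathcal E(\zeta_i)=g_\ell\sum_jz_{u_j}^2 .$$

By Cauchy–Schwarz, $g_\ell z_{u_j}^2$ is at most $\max(2,D)$ times the squared norm of the entry coefficients of $u_j$. The routing terms are thus also $O(\|w\|^2)$.

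Now evaluate at the indicator of a route. The agreement and covering residuals vanish. The source residual is $r_0$. Along the route, the splitting residuals are $r_{\ell,e}$, and the argument of $\mathcal E$ is $r_{\ell,d}\mathbf e_{a_j(i)}$. Half the derivative of $F$ in a selected feature is therefore

- $h(r_{\ell,e})-r_{\ell,e-1}$ at depth $e\ge1$ of a splitter,
- $h(r_{\ell,0})-r_\ell$ at the root of a splitter,
- $\mu-r_t$ in the terminal block.

All of these vanish, so the indicator is $w^S$. At a minimizer, $F(S)=y^\top(y-Xw^S)=F_0$.

Finally, $F_0\le g_0/m$ and $\mu g_t\ge g_{t-1}/(32m)\ge\sqrt\varepsilon\,g_0/(32m)$. ∎

**Final Result.** Take $m=\lfloor\sqrt{\kappa/C_1}\rfloor$ and $d=1$, and give every terminal block $g_t$ disjoint triples. The condition number is at most $\kappa$, and $t\ge c\sqrt\kappa\log(1/\varepsilon)$. Also,

$$k'\le G\left(2tm\varepsilon^{-1/2}+m^2\right)\le2Gm^2/\varepsilon\le G\kappa/\varepsilon .$$

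Let $G$ be the largest power of 2 not exceeding $\varepsilon k/\kappa$. Then $k'\le k$ and $J\ge\varepsilon k/(4\kappa)\ge\sqrt k$.

If $\mathcal B$ misses the terminal block of a route $S$, then by Lemma 2,

$$F(S\cap\mathcal B)\ge F_0+\mu g_t>(1+\varepsilon)F_0 .$$

So every $\varepsilon$-backbone meets all $J^t\ge k^{t/2}$ terminal blocks. ∎

## Appendix C: Proof of Theorem 3

We must now compare a route with every sparse vector, including those that spread the signal over many branches. Selecting all leaves of a splitter can cancel its output, so we use deep splitters to make this expensive. We bound the penalized objective

$$\Phi(w)=F(w)+5\mu\|w\|_0$$

from below, proceeding from the terminal blocks to the root.

**The Hard Problem.** Petrank (1994) proved the following for bounded three-dimensional matching. There are constants $D$ and $\omega_0\in(0,1)$, and a polynomial-time map from Boolean formulas to triple systems, with two properties. A satisfiable formula gives a solvable system. An unsatisfiable formula gives a system of order $q$ with at most $(1-\omega_0)q$ pairwise disjoint triples.

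We can raise the order to any $g\ge q$ by taking $\lfloor g/q\rfloor$ copies and padding with disjoint triples. In the unsatisfiable case, at most $(1-\omega_0/2)g$ triples are then disjoint. In any family of triples, each triple outside a maximal disjoint subfamily adds at most two new elements. With $\omega=\omega_0/10$, a family of at most $(1+\omega)g$ triples therefore covers at most

$$2(1+\omega)g+(1-\omega_0/2)g=3g(1-\omega)$$

elements. We call a system with this covering property *deficient*.

Use the construction of Appendix B with $m=\lfloor\sqrt{\kappa/C_1}\rfloor$, $d=\lceil\log_2(3m^4)\rceil$ and $k=k'$. For $\kappa\ge\kappa_0$ we have $\delta\le1/2$ and $\mu\le\omega/16$. If the constant in $\nu$ is small enough, then $t>\nu$.

**The Potential.** For $r,K\ge0$ with $r+K\le1$, let

$$\phi(z)=1-(1-|z|)_+^2,\qquad\psi_{r,K}(z)=2r|z|+K\phi(z).$$

The function $\psi_{r,K}$ vanishes at 0 and is concave and nondecreasing in $|z|$, so it is subadditive. It is 2-Lipschitz, and $\psi_{r,K}(z)+z^2$ is convex.

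Given $K_t\in[4\mu,8\mu]$, define

$$K_\ell=\frac{g_{\ell+1}}{g_\ell}K_{\ell+1}+\sum_{e=0}^d\left(4\mu-r_{\ell,e}^2\right).\tag{5}$$

The sum is at most $\delta/(4m)$. As in (3), induction shows that the first term is at most $1/(2m)$ and that $K_\ell\le1/m$.

**Analysis of One Feature.**

**Lemma 3.** *Let $0\le r\le1/(4m)$, $0\le K\le1/m$ and $\lambda\in[4\mu,5\mu]$, and put $K'=K+\lambda-\mu-r^2$. For all real $z,\zeta$,*

$$\mu z^2+\lambda\mathbf 1_{z\ne0}+((1+r)z-\zeta)^2+\psi_{r,K}(\zeta)\ge\psi_{h(r),K'}(z).$$

*Proof.* The case $z=0$ is trivial, and by symmetry we may take $z>0$. Let $e=(1+r)z-\zeta-r$. Using $z^2\ge2z-1$ and $|\zeta|\ge\zeta$, the left side is at least

$$2h(r)z+K'+e^2-K(1-|\zeta|)_+^2 .$$

With $a=(1-z)_+$, it remains to show that $K(1-|\zeta|)_+^2\le e^2+K'a^2$. Since $1-\zeta=e+(1+r)(1-z)$, Cauchy–Schwarz gives

$$(1-|\zeta|)_+^2\le(|e|+(1+r)a)^2\le(e^2+K'a^2)\left(1+(1+r)^2/K'\right).$$

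So it suffices that $K(K'+2r+r^2)\le K'-K$. The left side is at most $2\mu$, because $m\ge64$. The right side is at least $2\mu$. ∎

**Analysis of One Splitter.**

**Lemma 4.** *Consider a splitter at level $\ell$ with root coefficient $z$ and leaf vector $x$. Let $P$ be the sum of its ridge, penalty and splitting terms. Put $r=r_{\ell,d}$ and $K=g_{\ell+1}K_{\ell+1}/g_\ell$. For all $\zeta\in\mathbb R^Q$,*

$$P+\mathcal E((1+r)x-\zeta)+\sum_a\psi_{r,K}(\zeta_a)\ge\psi_{r_\ell,K_\ell}(z).$$

*Proof.* Let $A$ be the support of $x$, and let $R=|A|$.

If $R\ge1/\mu$, then $P\ge\mu z^2+5$. This suffices, because $2r_\ell|z|\le\mu z^2+1/16$ and $K_\ell\le1$.

If $R=0$, every potential vanishes at the leaves. Apply subadditivity and Lemma 3 with $\lambda=5\mu$ at depths $d-1,\dots,0$. This gives $P\ge\psi_{r_\ell,K_\ell}(z)$.

Now let $1\le R<1/\mu$. Since $Q\ge3/\mu^2$, we have $R/(Q-R)\le\mu/2\le r$. Put $v=(1+r)x-\zeta$. For $a\in A$, let $\pi_a$ be $v_a$ clipped to $[-1,1]$. For $a\notin A$, let $\pi_a=-\sum_{a'\in A}\pi_{a'}/(Q-R)$. The entries of $\pi$ sum to zero, so

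$$\mathcal E(v)\ge2\pi^\top v-\frac{Q-1}Q\|\pi\|^2 .$$

Furthermore,

$$\frac{Q-1}Q\|\pi\|^2\le\frac{Q-1}{Q-R}\sum_{a\in A}\pi_a^2\le\sum_{a\in A}\pi_a^2+\mu(R-1).$$

For $a\notin A$ we have $|\pi_a|\le r$ and $v_a=-\zeta_a$, so $2\pi_av_a+\psi_{r,K}(\zeta_a)\ge0$. For $a\in A$, the Lipschitz property gives

$$2\pi_av_a-\pi_a^2+\psi_{r,K}(\zeta_a)=\pi_a^2+2|v_a-\pi_a|+\psi_{r,K}(\zeta_a)\ge\pi_a^2+\psi_{r,K}((1+r)x_a-\pi_a).$$

Apply Lemma 3 to each leaf in $A$ with $\lambda=4\mu$ and $\zeta=(1+r)x_a-\pi_a$. This leaves $\mu R$ of the penalty unused, and $\mu$ remains after subtracting $\mu(R-1)$.

Continue up the splitter with $\lambda=5\mu$. The resulting lower bound is $\psi_{r_\ell,K_\ell-\mu}(z)+\mu$. This is at least $\psi_{r_\ell,K_\ell}(z)$, since $\phi\le1$. ∎

**Analysis of the Blocks.**

**Lemma 5.** *Suppose that $\|w\|_0\le k$ and that $w$ vanishes on every terminal block that is not deficient. Then $F(w)>(1+\varepsilon)F_0$.*

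*Proof.* Take $K_t=4\mu(1+\omega)$. Let $\Phi_u$ collect the terms of $\Phi$ that belong to block $u$ and its descendants. Routing terms belong to the parent block, and the source term is kept separate. We show that, for $u$ at level $\ell$,

$$\Phi_u\ge g_\ell\,\psi_{r_\ell,K_\ell}(z_u).\tag{6}$$

*Terminal blocks.* We may assume that $z_u\ne0$, so the block is deficient. Suppose $w$ uses $\theta g_t$ of its triples. The ridge and penalty terms total at least $g_t(2\mu|z_u|+4\mu\theta)$, which proves (6) if $\theta\ge1+\omega$.

Otherwise, the fraction $\chi$ of covered elements is at most $\min(\theta,1-\omega)$. By Cauchy–Schwarz, the covering terms total at least

$$3g_tz_u^2(1/\chi-1)\ge g_t\,\omega z_u^2/\theta .$$

Then (6) follows from

$$4\mu\theta+\omega z_u^2/\theta\ge4\sqrt{\mu\omega}\,|z_u|\ge16\mu|z_u|\ge K_t\phi(z_u).$$

*Other blocks.* Take $r,K$ as in Lemma 4. By induction and subadditivity, the children contribute at least

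$$g_\ell\sum_j\psi_{r,K}(z_{u_j})\ge\sum_{i\le g_\ell}\sum_a\psi_{r,K}(\zeta_{i,a}).$$

Lemma 4 now gives

$$\Phi_u\ge\sum_f\left[\psi_{r_\ell,K_\ell}(w_f)+(w_f-z_u)^2\right],$$

where $f$ runs over the entry features. Jensen's inequality for $\psi_{r_\ell,K_\ell}(z)+z^2$ yields (6).

*The source.* Adding the source term, with $z=z_{\rm root}$, we get

$$\Phi(w)\ge g_0\left[(1-z)^2+r_0^2+2r_0+K_0\phi(z)\right]\ge g_0\left[r_0^2+2r_0+K_0\right].$$

By (5) and the recursion for $r_\ell$, the right side equals

$$g_0r_0^2+\sum_{\ell<t}g_\ell\sum_{e=0}^d\left(6\mu+r_{\ell,e}^2\right)+6\mu g_t+4\omega\mu g_t .$$

The first three terms are the value of $\Phi$ at a route, namely $F_0+5\mu k$. This identity involves only the parameters, so it holds whether or not the instance has a route. Since $\|w\|_0\le k$, inequality (4) gives

$$F(w)\ge F_0+4\omega\mu g_t\ge\left(1+\omega\sqrt\varepsilon/8\right)F_0 .$$

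This exceeds $(1+\varepsilon)F_0$ when $\varepsilon_0<\omega^2/64$. ∎

**Final Result.** Fix a bound $\sigma$ on the size of formulas. Let $G$ be a power of $Q$ that is polynomial in $\sigma$ and at least the order of all the resulting triple systems. Given $N=(G/Q)^t$ formulas, place their systems in the $N$ terminal blocks.

The numbers $r_{\ell,e}$ and the ratio $k/G$ depend only on $\kappa$ and $\varepsilon$, so the instance is built in polynomial time. Since $\nu<t$, any bound $O(k^\nu)$ is at most $N/2$ once $G$ exceeds a constant.

(a) If some formula is satisfiable, then $\mathrm{OPT}\le F_0$. By Lemma 5, a weak $\varepsilon$-backbone must meet the block of a satisfiable formula. The assumed algorithm therefore reduces any list of $N$ formulas to a sublist of at most $N/2$, keeping a satisfiable one if there was one.

This decides satisfiability by self-reduction, as for P-selective sets (Selman, 1979). Maintain at most $N/2$ restrictions of the input formula. Assign the next variable in both ways, pad the list to length $N$ by repetition, and reduce it. When all variables are assigned, evaluate the remaining formulas. Hence $\mathrm P=\mathrm{NP}$.

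(b) A number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ is at most $(1+\varepsilon)F_0$ exactly when some formula is satisfiable. We use the complementary witness lemma of Dell and van Melkebeek (2014). Suppose $N$ is polynomially bounded in $\sigma$, and a polynomial-time algorithm maps any $N$ formulas of size at most $\sigma$ to $O(N\log N)$ bits that determine whether one of them is satisfiable. The lemma concludes that $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. The assumed output, together with $G$, is such a string. ∎

## Appendix D: Proof of Theorem 4

### D.1 Upper Bound

Put $\eta^2=\varepsilon/(169\kappa)$, and compute $T$ and $\mathcal B_0$ as in Algorithm 1 with this $\eta$. The hypothesis gives $s\ge36\kappa^2k_1/\eta^2$. Assumption 1 is inherited by smaller orders, so we may also assume $s=O_{\kappa,\varepsilon}(k^2)$. Let

$$m=\left\lceil84\kappa^2k_1^2/(\eta^2s)\right\rceil .$$

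We handle the small entries of $H$ by Maurey's sampling method (Pisier, 1981).

**Lemma 6.** *For every $R\subseteq[p]$, there is a list of at most $(2|R|)^m+1$ sets $R'\supseteq R$, each with $|R'|+1\le s(|R|+1)$, that has the following property. Whenever $|U|\le k_1$ and $z$ is supported on $U\cap R$, some listed set satisfies $\|(Hz)_{U\setminus R'}\|\le\eta\|z\|$.*

*Proof.* Let $R^+$ consist of $R$ and all $j$ with $|H_{ij}|>2\kappa/\sqrt s$ for some $i\in R$. As in Appendix A, each $i$ contributes at most $s/4$ other features.

For each sum $z'$ of $m$ signed unit vectors indexed by $R$, list the union of $R^+$ with the $\lfloor s/2\rfloor$ coordinates of $Hz'$ that are largest in magnitude. Also list $R$ itself, which handles $z=0$.

Let $\|z\|=1$, so that $\|z\|_1^2\le k_1$. Sample $m$ indices independently with probabilities $|z_i|/\|z\|_1$. Let $z'$ be the average of the vectors $\|z\|_1\operatorname{sign}(z_i)\mathbf e_i$. Then $\mathbb Ez'=z$, and

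$$\mathbb E\|z'\|^2\le1+\frac{k_1}m,\qquad\mathbb E\|(H(z-z'))_{U\setminus R^+}\|^2\le\frac{4\kappa^2k_1^2}{sm}.$$

By Markov's inequality, some outcome satisfies both bounds up to a factor 3. Let $R'$ be the listed set for that outcome.

Since $\|z'\|_0\le s/2$, any $\lfloor s/2\rfloor$ coordinates of $Hz'$ have joint norm at most $\kappa\|z'\|$. Hence $(Hz')_j^2\le3\kappa^2\|z'\|^2/s$ for $j\notin R'$. Altogether,

$$\|(Hz)_{U\setminus R'}\|^2\le\frac{18\kappa^2k_1}s+\frac{42\kappa^2k_1^2}{sm}\le\eta^2.\qquad∎$$

Fix $|S|\le k$ and use the notation of (2). Start with $R_0=\mathcal B_0$, and let $z^0$ equal $v$ on $U\setminus O$ and zero elsewhere. Obtain $R_{i+1}$ by applying Lemma 6 to $R_i$ and $z^i$, and set

$$z^{i+1}=z^i-\kappa^{-1}(Hz^i)_{O\cap R_{i+1}} .$$

The error $e^i=z^i-v$ is supported on $O$, and

$$e^{i+1}=(I-H_{OO}/\kappa)e^i-b_O/\kappa+(Hz^i)_{O\setminus R_{i+1}}/\kappa .$$

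Using (2) and $\|z^i\|\le3\rho+\|e^i\|$, we obtain

$$\|e^{i+1}\|\le\left(1-\tfrac1{2\kappa}\right)\|e^i\|+5\eta\rho/\kappa .$$

After $\tau=\lceil2\kappa\ln(1/\eta)\rceil$ steps, $\|e^\tau\|\le13\eta\rho$. The vector $w+e^\tau$ is supported on $S\cap R_\tau$, and its value is at most $F(S)+169\kappa\eta^2\rho^2=(1+\varepsilon)F(S)$.

The lists do not depend on $S$. The union of all sets reachable from $\mathcal B_0$ in $\tau$ steps is therefore an $\varepsilon$-backbone. Each such set has size $(2k)^{O_{\kappa,\varepsilon}(1)}$, and there are $(2k)^{O_{\kappa,\varepsilon}(m)}$ of them. This proves (a). ∎

### D.2 Lower Bound

Let $g=\lfloor k/2\rfloor$, $r=\lceil s/g\rceil$ and $N=\lfloor\exp(ck^2/s)\rfloor$. For small $c$, there is a matrix $V\in\{\pm1\}^{g\times N}$ with $\|Va\|\le2\sqrt g\,\|a\|$ for all $r$-sparse $a$. This is trivial for $N=1$. Otherwise it follows from the restricted isometry property of random sign matrices, which holds when $g\ge Cr\log(eN)$ (Baraniuk et al., 2008).

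Sorting a general vector $a$ by magnitude into groups of $r$ entries gives

$$\|Va\|\le2\sqrt g\left(\|a\|+\|a\|_1/\sqrt r\right).\tag{7}$$

Take features $(i,+)$ and $(i,-)$ for $i\in[g]$, together with $N$ blocks of $g$ features each. Let $z_j$ be the mean coefficient in block $j$, and set

$$F(w)=\|w\|^2+\sum_i(5-w_{i,+}-w_{i,-})^2+\sum_i\left(w_{i,+}-w_{i,-}-(Vz)_i\right)^2 .$$

If $w$ is $s$-sparse, then $\|z\|\le\|w\|/\sqrt g$ and $\|z\|_1\le\sqrt s\,\|w\|/g$. By (7), $\|Vz\|\le4\|w\|$. So Assumption 1 holds with $\alpha=1$ and $\kappa=33\ge3+(4+\sqrt2)^2$.

Let $S_j$ consist of block $j$ and the features $(i,\operatorname{sign}V_{ij})$. The normal equations give coefficient 1 on the block and coefficient 2 on the other features, so $F(S_j)=15g$.

If $\mathcal B$ misses block $j$, then $F(S_j\cap\mathcal B)\ge16g$. For $\varepsilon<1/15$, an $\varepsilon$-backbone must therefore meet all $N$ blocks. This proves (b). ∎
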